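# A Short Convergence Proof for the Control Reduced Interior Point Method with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Schiela's convergence theorem for Newton path-following in function space, including the error bound of order $\sqrt{\mu/\alpha}$. The setting is his linear-quadratic elliptic model problem with distributed control, a pointwise state constraint and a Slater point, in dimension $d\le 3$. The barrier may have any order $q\ge1$ with $q>d/2$. The proof propagates one pointwise inequality from each iterate to the next and needs no continuity or differentiability of the central path.

**AMS MSC:** 90C51, 49M15

**Keywords:** barrier methods, state constraints, Newton path-following, maximum principle

## 1 Introduction

An integral barrier can remain finite at a state that touches its bound. For this reason the convergence of interior point methods under state constraints does not follow from the finite dimensional theory. Schiela [10, Theorem 5.6] proved convergence for an elliptic model problem by adding a rational term of sufficiently high order $q$ to the logarithmic barrier. His algorithm takes one full Newton step for each value of the barrier parameter $\mu$. We prove the same theorem for the same algorithm by a more direct argument.

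The proof in [10] is built around the central path. It derives optimality conditions with measures, bounds these measures, and excludes contact with the bound by Hölder regularity. It then estimates the slope of the path and the Lipschitz constant of the Jacobian in scaled norms, and concludes with an implicit function theorem and a path-following theorem from the thesis [9]. The path is studied in greater generality in [11], and [12] proves convergence in function space and develops a practical algorithm. Different algorithms are analysed by Kruse and Ulbrich [6], who use self-concordance for a smoothed constraint, and by Azmi and De Marchi [2], who use proximal gradient steps.

We work with the iterates themselves. Each Newton iterate satisfies the state and adjoint equations exactly, with the linearized barrier gradient as its multiplier. We monitor the pointwise ratio of this multiplier to the true barrier gradient. While the ratio is near one, three things hold.

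1. Weak duality gives the error bound.
2. The maximum principle keeps the state away from zero.
3. Bernoulli's inequality shows that the next step brings the ratio closer to one.

The theorem follows by induction. Measures, subdifferentials, scaled norms and abstract continuation theorems are not needed. Only one point of the central path is used, namely the one in the hypothesis on the starting value. Beyond basic Hilbert space theory, we use three classical facts on linear elliptic equations, stated in Section 2. Our range $q\ge1$, $q>d/2$ contains the orders given in [10], which are $q\ge1$, $q>1$ and $q>3$ for $d=1,2,3$.

Several ideas are borrowed. The barrier, the $L_1$-bound from a Slater point, and the plan of deducing strict feasibility from that bound come from [10]. Reading a dual feasible point off a primal Newton step is familiar from linear programming [8], as are componentwise neighbourhoods of the central path [7]. The formulation in terms of the state alone is standard [3]. The one-sided bound on $Ly$ used below has a counterpart in the biharmonic obstacle problem [4], and estimating a maximum by the measure of a level set goes back to Stampacchia [13].

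Section 2 fixes the setting. Sections 3, 4 and 5 prove the three statements above in turn, and Section 5 ends with the convergence theorem.

## 2 The Model Problem and Basic Facts

We consider

$$\min\ \tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2\qquad\text{s.t.}\qquad Ly=u,\quad y\ge0. \tag{1}$$

Here $\|\cdot\|_p$ is the norm of $L_p(\Omega)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(\Omega)$.

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded, connected and smooth, $y_d\in L_2$, and $\alpha>0$. The operator $Ly=-\operatorname{div}(a\nabla y)+cy$ has smooth coefficients on $\overline\Omega$, with $a$ symmetric and uniformly positive definite, $c\ge0$ and $c\not\equiv0$. The boundary condition is of Neumann or Robin type: $\nu\cdot a\nabla y+\beta y=0$ with smooth $\beta\ge0$. We write $Y$ for the space of $H^2$-functions that satisfy it. Some $\breve y\in Y$ is *strictly feasible*, that is, $\min_{\overline\Omega}\breve y>0$.

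We use the following facts.

**(E1)** $L:Y\to L_2$ is an isomorphism, $S:=L^{-1}$ is symmetric on $L_2$, and $Y\hookrightarrow C(\overline\Omega)$.

**(E2)** If $p\ge1$ and $p>d/2$, then $\|Sf\|_\infty\le C_p\|f\|_p$ for all $f\in L_\infty$.

**(E3)** If $v\in Y$ and $Lv\le0$ a.e. on $\{v>0\}$, then $v\le0$. In particular, $f\ge0$ implies $Sf\ge0$.

The first two follow from $W^{2,p}$-regularity ([1], [5, Chapter 2]) and Sobolev embedding. The case $p=d=1$ follows from $\|v\|_\infty^2\le C\langle Lv,v\rangle\le C\|Lv\|_1\|v\|_\infty$. The third is the weak maximum principle, obtained by testing with $\max(v,0)$.

By (E1) we may replace $L\breve y$ by a bounded function close to it in $L_2$. After scaling, we can therefore assume

$$\breve y\ge2,\qquad L\breve y\in L_\infty .$$

Problem (1) amounts to minimizing the strongly convex functional

$$J(y):=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|Ly\|_2^2$$

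over $\{y\in Y:y\ge0\}$. It has a unique solution $y_*$, with control $u_*=Ly_*$.

Throughout, we fix $\mu_0>0$ and a real order $q$ with

$$q\ge1,\qquad q>d/2. \tag{2}$$

For $0<\mu\le\mu_0$ and $s>0$, the barrier function and its negative derivative are

$$l_\mu(s)=-\mu\ln s+\frac{\mu^q}{(q-1)s^{q-1}},\qquad g_\mu(s)=\frac\mu s+\Big(\frac\mu s\Big)^q,$$

and $l_\mu(s)=+\infty$ for $s\le0$. For $q=1$ we take $l_\mu(s)=-2\mu\ln s$. This is the logarithmic barrier up to a rescaling of $\mu$, which affects only constants. The barrier problem is

$$\min_{y\in Y}\ J(y)+\int_\Omega l_\mu(y)\,dt. \tag{3}$$

For $x=(y,\lambda)\in Y\times L_2$ with $y$ strictly feasible, its control reduced optimality system is

$$F(x;\mu):=\begin{pmatrix}y-y_d-g_\mu(y)+L^*\lambda\\ Ly-\alpha^{-1}\lambda\end{pmatrix}=0\quad\text{in }Y^*\times L_2. \tag{4}$$

This is system (10) of [10], and the weights in (1) are the ones that correspond to it. With these signs the control is $u=\alpha^{-1}\lambda$. The convention $u=-\alpha^{-1}\lambda$, which also appears in [10], results from replacing $\lambda$ by $-\lambda$.

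**Definition 2.2.** A state $y\in Y$ has the *multiplier* $m\in C(\overline\Omega)$ if

$$\langle y-y_d,v\rangle+\alpha\langle Ly,Lv\rangle=\langle m,v\rangle\qquad\forall v\in Y. \tag{5}$$

The left side is $J'(y)v$. Since $Y$ is dense in $L_2$, a state has at most one multiplier.

Constants below may depend on the data of (1), on $q$ and on $\mu_0$. They never depend on $\mu$, on the state under consideration, or on the cut-off $\eta$ introduced next.

## 3 Uniform Bounds for Multipliers and Errors

We consider states $y$ with a multiplier $m$ such that

$$\tfrac12\,g_\mu(z)\le m\le2\,g_\mu(z),\qquad\text{where } z=\max(y,\eta)\text{ for some }\eta>0. \tag{6}$$

For the iterates we will have $z=y$. The cut-off is there so that the same estimates also give the existence of a solution of (4). Set

$$B:=J(\breve y)+2|\Omega|\,g_{\mu_0}(1),\qquad C_*:=2\big(1+\|S\|_{L_2\to H^2}\big)\sqrt{B+4|\Omega|}.$$

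Both constants stay bounded as $\alpha\to0$.

**Proposition 3.1.** *If (6) holds, then $J(y)+\|m\|_1\le B$. If in addition $y\ge0$, then*

$$\|y-y_*\|_{H^2}+\|Ly-u_*\|_2<C_*\,\alpha^{-1/2}\sqrt\mu. \tag{7}$$

*Proof.* For every $\theta>0$ we have, pointwise,

$$my\le mz\le\theta\,\big(m+2g_\mu(\theta)\big).$$

This is clear where $z\le\theta$. Elsewhere $mz\le2zg_\mu(z)\le2\theta g_\mu(\theta)$, because $sg_\mu(s)$ is non-increasing in $s$. Expanding the quadratic functional $J$ at $y$ and using (5), we obtain for all $v\in Y$

$$J(y)-J(v)+\langle m,v\rangle+\tfrac\alpha2\|L(y-v)\|_2^2\ \le\ \langle m,y\rangle\ \le\ \theta\,\big(\|m\|_1+2|\Omega|g_\mu(\theta)\big).$$

The choice $v=\breve y$, $\theta=1$ gives the first claim, since $\langle m,\breve y\rangle\ge2\|m\|_1$.

If $y\ge0$, choose $v=y_*$ and $\theta=\mu$. Then $J(y)\ge J(y_*)$, $\langle m,y_*\rangle\ge0$ and $g_\mu(\mu)=2$. Hence $\frac\alpha2\|Ly-u_*\|_2^2\le(B+4|\Omega|)\mu$. As $y-y_*=S(Ly-u_*)$, this yields (7). $\square$

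## 4 Strict Feasibility for Rational Barrier Functions

A positive multiplier bounds $Ly$ from below. By the maximum principle, $y$ can then be small at one point only if it is small on a set of substantial measure. The bound on $\|m\|_1$ limits the size of such sets.

**Proposition 4.1.** *There is a constant $A>0$ such that (6) implies*

$$z\ge\psi(\mu):=\exp(-A\mu^{-q}).$$

*Proof.* Taking $v=Sf$ in (5), with $f\in L_2$ arbitrary, gives $\alpha Ly=Sm+S(y_d-y)$. The first term is non-negative by (E3). The second is uniformly bounded by (E1) and $J(y)\le B$. So there is a constant $M>0$ with

$$L(s\breve y-y)\le M\qquad\text{for }0<s\le1.$$

Let $\zeta:=\min z$, and assume $\zeta<1$, since otherwise there is nothing to prove. Put $K:=\max\breve y$ and $E_s:=\{z<Ks\}$. For $\zeta\le s\le1$ we compare

$$v:=s\breve y-y\qquad\text{and}\qquad w:=M\,S\chi_{E_s}\ge0 .$$

Where $v>0$ we have $y<Ks$, and also $\eta\le s<Ks$. Thus $\{v>w\}\subset E_s$. On $E_s$ we have $L(v-w)\le0$, so (E3) gives $v\le w$. At a minimum point of $z$ we have $v\ge2s-\zeta\ge s$. With (E2) for $p=q$ it follows that

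$$s^q\le\|w\|_\infty^q\le C|E_s|.$$

We divide by $s^{q+1}$, integrate, and use Fubini's theorem and $z^{-q}\le2\mu^{-q}m$:

$$\ln\frac1\zeta=\int_\zeta^1\frac{ds}s\le C\int_0^\infty\frac{|E_s|}{s^{q+1}}\,ds=\frac{CK^q}{q}\int_\Omega z^{-q}\,dt\le\frac{2CK^qB}{q}\,\mu^{-q}.\qquad\square$$

**Corollary 4.2.** *Problem (3) has a unique solution $y(\mu)$. It is strictly feasible and has the multiplier $g_\mu(y(\mu))$. Thus $x(\mu):=(y(\mu),\alpha Ly(\mu))$ solves (4).*

*Proof.* Let $\eta=\psi(\mu)/2$, and replace $l_\mu$ on $(-\infty,\eta]$ by its tangent at $\eta$. The resulting function $\tilde l\le l_\mu$ is convex and has the bounded continuous derivative $-g_\mu(\max(\cdot,\eta))$. Hence $J+\int_\Omega\tilde l$ is convex, continuous and coercive on $Y$. It has a minimizer $y$, whose Euler equation is (5) with $m=g_\mu(z)$ and $z=\max(y,\eta)$.

Proposition 4.1 gives $z\ge2\eta$. Therefore $y=z$ and $\tilde l(y)=l_\mu(y)$, so $y$ also solves (3). Uniqueness follows from strict convexity. $\square$

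## 5 Convergence of the Path-Following Method

Let $x=(y,\lambda)\in Y\times L_2$ with $y$ strictly feasible. The Newton step

$$x_+=(y_+,\lambda_+):=x-F'(x;\mu)^{-1}F(x;\mu)$$

solves (4) with its only nonlinear term, $g_\mu$, replaced by the tangent

$$T(v):=g_\mu(y)+g_\mu'(y)(v-y).$$

**Lemma 5.1.** *The step is well defined, $\lambda_+=\alpha Ly_+$, and $y_+$ has the multiplier $T(y_+)$. There is a constant $C_1$ such that, for every state $\bar y$ with a multiplier $\bar m$,*

$$\|y_+-\bar y\|_\infty\le C_1\|T(\bar y)-\bar m\|_1. \tag{8}$$

*Proof.* Eliminating the second unknown from a linear system with operator $F'(x;\mu)$ leaves the bilinear form $\alpha\langle Lh,Lv\rangle+\langle(1-g_\mu'(y))h,v\rangle$ on $Y$. It is bounded, and it is coercive because $g_\mu'<0$. So $F'(x;\mu)$ is invertible by the Lax–Milgram lemma. The second row of the linearized system reads $\lambda_+=\alpha Ly_+$. The first row is then (5) for $y_+$, with $m=T(y_+)$.

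Now subtract (5) for $\bar y$ and test with $h=y_+-\bar y$:

$$\alpha\|Lh\|_2^2\le\langle T(\bar y)-\bar m+g_\mu'(y)h,\,h\rangle\le\|T(\bar y)-\bar m\|_1\|h\|_\infty .$$

Since $\|h\|_\infty\le C\|Lh\|_2$ by (E1), this proves (8). $\square$

For a strictly feasible state $y$ whose multiplier $m$ is positive on $\overline\Omega$, define

$$\rho(y;\mu):=\Big\|\ln\frac{m}{g_\mu(y)}\Big\|_\infty .$$

For all other states set $\rho(y;\mu)=\infty$. If $\rho(y;\mu)\le\ln2$, then (6) holds with $\eta=\min y$ and $z=y$. Moreover, $\sigma^qg_\mu\le g_{\sigma\mu}\le g_\mu$ for $0<\sigma\le1$, so

$$\rho(y;\sigma\mu)\le\rho(y;\mu)-q\ln\sigma. \tag{9}$$

We use the tolerance

$$\varepsilon(\mu):=\Big(\frac{\psi(\mu)}{2N}\Big)^2\le\frac14,\qquad N:=\max(1,\,2qC_1B).$$

It is positive, continuous and increasing in $\mu$.

**Proposition 5.2.** *If $\rho(y;\mu)\le\varepsilon(\mu)$, then $\rho(y_+;\mu)\le\varepsilon(\mu)/2$.*

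*Proof.* Write $\varepsilon=\varepsilon(\mu)$ and $\tau=(y_+-y)/y$. The hypothesis gives $|g_\mu(y)-m|\le2\varepsilon m$. Propositions 3.1 and 4.1 give $\|m\|_1\le B$ and $y\ge\psi(\mu)$. Hence (8) with $\bar y=y$ yields

$$q|\tau|\le\frac{2qC_1B\,\varepsilon}{\psi(\mu)}\le\frac{\sqrt\varepsilon}2\le\frac14 .$$

In particular, $y_+=(1+\tau)y$ is strictly feasible.

Each of the two terms of $g_\mu(s)$ has the form $(\mu/s)^n$ with $1\le n\le q$. Its tangent at $y$, evaluated at $y_+$, equals $(1-n\tau)(1+\tau)^n$ times its value at $y_+$. This factor is at most $1$ by convexity. By Bernoulli's inequality it is at least $(1-n\tau)(1+n\tau)\ge1-\varepsilon/4$. Adding the two terms gives

$$(1-\varepsilon/4)\,g_\mu(y_+)\le T(y_+)\le g_\mu(y_+).$$

Since $T(y_+)$ is the multiplier of $y_+$, we get $\rho(y_+;\mu)\le-\ln(1-\varepsilon/4)\le\varepsilon/2$. $\square$

The following is Algorithm 5.5 of [10], written with the usual sign of the Newton correction.

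**Algorithm 5.3.** Given $\mu_0$ and $x_0=(y_0,\lambda_0)$, compute for $k=0,1,\dots$

$$x_{k+1}:=x_k-F'(x_k;\mu_k)^{-1}F(x_k;\mu_k),\qquad\mu_{k+1}:=\sigma_k\mu_k .$$

**Theorem 5.4 (Convergence).** *Let Assumption 2.1 and (2) hold, and let $\mu_0>0$. There are $r>0$ and step sizes $\sigma_k\in(0,1)$ with $\mu_k\to0$ such that the following is true for every $x_0\in Y\times L_2$ with $\|y_0-y(\mu_0)\|_\infty\le r$.*

*Algorithm 5.3 is well defined, and all $y_k$ are strictly feasible. With $u_k:=\alpha^{-1}\lambda_k$, the pairs $(y_k,u_k)$ converge to $(y_*,u_*)$, and for all $k\ge1$*

$$\|y_k-y_*\|_{H^2}+\|u_k-u_*\|_2\le C_*\,\alpha^{-1/2}\sqrt{\mu_k}. \tag{10}$$

*The bound also holds for $k=0$ if $x_0$ is sufficiently close to $x(\mu_0)$ in $H^2\times L_2$.*

*Proof.* *Step sizes.* Define $\sigma_k\in(0,1)$ by

$$\varepsilon(\sigma_k\mu_k)+q\ln\sigma_k=\tfrac12\,\varepsilon(\mu_k). \tag{11}$$

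There is exactly one solution, because the left side increases continuously from $-\infty$ to $\varepsilon(\mu_k)$ as $\sigma_k$ runs through $(0,1]$. The sequence $\mu_k$ decreases. If its limit $\bar\mu$ were positive, then $\sigma_k\to1$, and (11) would give $\varepsilon(\bar\mu)=\varepsilon(\bar\mu)/2$, which is impossible. Hence $\mu_k\to0$.

*First step.* Apply (8) with $\bar y=y(\mu_0)$ and $\bar m=g_{\mu_0}(\bar y)$, as provided by Corollary 4.2. If $y_0\to\bar y$ uniformly, then $T(\bar y)\to\bar m$, hence $y_1\to\bar y$, and hence $T(y_1)\to\bar m$, all uniformly. So for small $r$ the state $y_0$ is strictly feasible, and

$$\rho(y_{k+1};\mu_k)\le\tfrac12\,\varepsilon(\mu_k) \tag{12}$$

holds for $k=0$.

*Induction.* If (12) holds for some $k$, then (9) and (11) give $\rho(y_{k+1};\mu_{k+1})\le\varepsilon(\mu_{k+1})$. Proposition 5.2 then gives (12) for $k+1$.

Thus for all $k\ge1$ we have $\rho(y_k;\mu_k)\le1/4$, and $u_k=Ly_k$ by Lemma 5.1. Now (10) follows from (7). Finally, the strict inequality (7) holds for $y(\mu_0)$, so (10) holds for $k=0$ in a neighbourhood of $x(\mu_0)$. $\square$

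**Remark 5.5.** For $q>1$ the same argument gives an algebraic rate in $k$. Choose $p$ with $\max(1,d/2)<p<q$. In the proof of Proposition 4.1, use (E2) with this $p$ at the single level $s=\zeta$. Chebyshev's inequality gives $\zeta^p\le C|E_\zeta|\le C'(\zeta/\mu)^q$. So we may take $\psi(\mu)=\kappa\mu^\gamma\le1$, with $\gamma=q/(q-p)$ and a small $\kappa>0$, and leave the rest unchanged. With $\varepsilon_k=\varepsilon(\mu_k)$, rule (11) then yields

$$\frac{\varepsilon_k}2=\varepsilon_k-\varepsilon_{k+1}+\frac q{2\gamma}\ln\frac{\varepsilon_k}{\varepsilon_{k+1}}\le q\Big(\frac{\varepsilon_k}{\varepsilon_{k+1}}-1\Big).$$

Hence $1/\varepsilon_{k+1}\ge1/\varepsilon_k+1/(2q)$, and $\mu_k=O(k^{-1/(2\gamma)})$.

## 6 Conclusion

For the model problem (1) and barrier orders satisfying (2), convergence and the error bound both follow from the invariant $\rho(y_k;\mu_k)\le\varepsilon(\mu_k)$. A Newton step frees half of the tolerance, and the reduction of $\mu$ uses it up again. The resulting step sizes are conservative, and we do not claim linear convergence. The maximum principle enters only in Proposition 4.1, so that is the step to replace for state equations that lack one.
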